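\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\fS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{Beyond Diagonal Attention: Softmax In-Context TD\\ Converges Without a Contraction Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-context reinforcement learning (ICRL) asks how a network with frozen weights can solve a new task from its context. \citet{xie} showed that a softmax Transformer runs a temporal difference (TD) algorithm across its layers. They proved convergence when every state places more than $(1+\gamma)/2$ of its attention on itself, where $\gamma$ is the discount factor. We remove this assumption. With features in the unit ball and a logit scale of at most $\frac12\sqrt{1-\gamma}$, the same Transformer converges on every finite ergodic task whose states have distinct features. This scale is optimal up to a constant: for $\gamma$ near $1$, every scale above $9\sqrt{1-\gamma}$ diverges on some task, whatever the step size. The proof controls stability through the ratio between the largest and smallest softmax normalizers. We also reduce the statistical error to the tabular minimax order, give a bound that holds when most states are absent from the context, and show that the parameters asymptotically minimize a reinforcement pretraining loss.
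\end{abstract}

\section{Introduction}

An agent performs in-context reinforcement learning (ICRL) when it improves on a new task by reading its own experience while its weights stay fixed. The simplest instance is policy evaluation. The context is a trajectory of $n$ transitions generated by a policy $\pi$, and the network must estimate the value function $v_\pi$. \citet{wanga,wangb} showed that Transformers with linear attention can do this by running temporal difference learning (TD, \citealp{sutton}), one step per layer. \citet{xie} carried this program over to softmax attention. We follow them in calling the resulting forward pass softmax in-context TD (softmax ICTD).

Their main convergence result (their Theorem~2) says that the error of softmax ICTD decays geometrically with depth, down to a floor of order $n^{-1/2}$. It requires the attention to be almost diagonal. At $\gamma=0.9$, every state must give more than $95\%$ of its attention to its own occurrences in the context. Such a network shares almost no information between states. Nor can the requirement be met in general by sharpening the softmax. If the stationary distribution is uniform and one feature vector lies in the convex hull of the others, that state gives itself weight at most $1/2$ at every logit scale. \citet{xie} leave the relaxation of this requirement open, which raises three questions.
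\begin{enumerate}[label=(Q\arabic*)]
\item Does one fixed choice of weights make softmax ICTD converge on all tasks with bounded, distinct features, and how accurate is it?
\item Can softmax ICTD diverge, and if so, where does divergence begin?
\item Do the convergent weights still minimize the pretraining loss?
\end{enumerate}

We keep the prompt, the architecture and the value matrix of \citet{xie}, and vary only a scalar $\beta$ that multiplies the attention logits. Let $C_x$ bound the feature norms. For (Q1), we prove convergence on every task as soon as $\beta C_x^2\le\frac12\sqrt{1-\gamma}$, with a statistical error that does not depend on the features (Theorem~\ref{thm:main}). A second bound does not depend on the number of states (Theorem~\ref{thm:nocover}). For (Q2), we show that the original choice $\beta=1$ diverges on a task with four states, and that the order $\sqrt{1-\gamma}$ cannot be improved (Theorem~\ref{thm:diverge}). For (Q3), we prove that the pretraining loss vanishes whenever the depth grows and is $o(n)$ (Theorem~\ref{thm:emerge}).

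\section{Background}

Functions on a finite set are column vectors, and $\one$ is the all-ones vector. Products, quotients, absolute values and inequalities of vectors are entrywise. For a nonnegative vector $\mu$, we write $\langle f,g\rangle_\mu\doteq\sum_s\mu(s)f(s)g(s)$ and $\|f\|_\mu^2\doteq\langle f,f\rangle_\mu$.

\subsection{Reinforcement Learning and Policy Evaluation}

Fix $\gamma\in(0,1)$ and let $H\doteq1/(1-\gamma)$. A \emph{task} consists of a finite state space $\fS$ with $|\fS|\ge2$, an irreducible aperiodic transition matrix $P_\pi$, a reward vector $r$ with $\|r\|_\infty\le C_R$, and an injective feature map $x:\fS\to\R^d$ with $\|x(s)\|_2\le C_x$. Injectivity is needed because the network below gives equal values to states with equal features. The value function is $v_\pi\doteq(I-\gamma P_\pi)^{-1}r$. The stationary distribution is $\mu_\pi$, and its smallest entry is $\mu_{\min}$. The mixing time $t_{\rm mix}$ is the least $t\ge1$ for which every row of $P_\pi^t$ is within total variation distance $1/4$ of $\mu_\pi$.

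The context is a trajectory $(S_0,R_1,S_1,\dots,R_n,S_n)$ with $R_k=r(S_{k-1})$ and an arbitrary initial distribution. Let $N(s)$ count the visits to $s$ among $S_0,\dots,S_{n-1}$, and set
\[
\hat\mu(s)\doteq\frac{N(s)}n,\qquad
\hat P(s,s')\doteq\frac{\#\{k\le n:S_{k-1}=s,\ S_k=s'\}}{N(s)},\qquad
\hat v\doteq(I-\gamma\hat P)^{-1}r .
\]
If $N(s)=0$, we let $s$ be absorbing under $\hat P$. The vector $\hat v$ is the certainty-equivalence estimate of $v_\pi$.

\subsection{Transformers and Softmax ICTD}

We recall the construction of \citet{xie}. The prompt $Z_0\in\R^{(d+3)\times(n+1)}$ has context columns $(x(S_{k-1}),R_k,0,0)$ for $k=1,\dots,n$, followed by the query column $(x(S_n),0,0,0)$. The parameter is $\theta=(u,B)\in\R^{1\times3}\times\R^{d\times d}$, shared by all layers. A layer first computes
\[
Z_l+VZ_l\operatorname{softmax}(Z_l^\top AZ_l),\qquad
V\doteq\begin{bmatrix}0_{(d+2)\times d}&0\\0&u\end{bmatrix},\quad
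A\doteq\begin{bmatrix}B&0\\0&0_{3\times3}\end{bmatrix},
\]
where the softmax acts on columns and is masked so that only context columns are attended to. It then overwrites row $d+2$ with $\gamma$ times row $d+3$, shifted one column to the left. By induction on $l$, the last row of $Z_l$ is $(v_l(S_0),\dots,v_l(S_n))$, where $v_0=0$ and
\begin{equation}\label{eq:forward}
v_{l+1}(s)=v_l(s)+\sum_{k=1}^n\frac{\exp(x(S_{k-1})^\top Bx(s))}{\sum_{j=1}^n\exp(x(S_{j-1})^\top Bx(s))}\bigl[u_1R_k+u_2\gamma v_l(S_k)+u_3v_l(S_{k-1})\bigr].
\end{equation}
This defines $v_l(s)$ for every $s\in\fS$. It is the output at a further masked column $(x(s),0,0,0)$ appended to the prompt.

For $\beta>0$, let $\theta_\beta\doteq((1,1,-1),\beta I_d)$ and $b\doteq\beta C_x^2$. The weights of \citet{xie} are $\theta_1$, and running $\theta_\beta$ is the same as running $\theta_1$ on the features $\sqrt\beta x$. For a probability vector $\mu$ on $\fS$, define
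\[
G(s,s')\doteq e^{\beta\langle x(s),x(s')\rangle},\qquad z_\mu\doteq G\mu,\qquad M_\mu\doteq\diag(z_\mu)^{-1}G\diag(\mu).
\]
Thus $z_\mu$ collects the softmax normalizers, and $M_\mu$ is a stochastic matrix. The entries of $G$ and $z_\mu$ lie in $[e^{-b},e^b]$. The matrix $G$ is diagonally congruent to a Gaussian kernel matrix at distinct points, so it is positive definite \citep{wendland}. Let $g_{\min}>0$ be its smallest eigenvalue. At $\theta_\beta$, the recursion \eqref{eq:forward} reads $v_{l+1}=v_l+M_{\hat\mu}(r+\gamma\hat Pv_l-v_l)$. Hence
\begin{equation}\label{eq:error}
v_L-\hat v=-\hat J^L\hat v,\qquad \hat J\doteq I-M_{\hat\mu}(I-\gamma\hat P).
\end{equation}
In this notation, Assumption~5.1 of \citet{xie} is the case $\beta=1$ of
\begin{equation}\label{eq:diag}
\min_sM_{\mu_\pi}(s,s)\ge\tfrac{1+\gamma}2+C_{\rm diag}\quad\text{for some }C_{\rm diag}\in\bigl(0,\tfrac{1-\gamma}2\bigr).
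\end{equation}
It already implies that $x$ is injective, since two equal rows of a stochastic matrix cannot both have diagonal entry above $1/2$.

\section{Balanced Normalizers Stabilize the Forward Pass}\label{sec:stable}

Dividing by $z_\mu$ changes the effective weighting of the states from $\mu$ to $z_\mu\mu$. Softmax ICTD therefore behaves like an off-policy method, although its data are on-policy. The mismatch disappears when $z_\mu$ is constant, however diffuse the attention is.

To measure the mismatch, let $\kappa_\mu\doteq\max_sz_\mu(s)/\min_sz_\mu(s)$. The eigenvalues of $M_\mu$ lie in $[0,1]$ (Lemma~\ref{lem:geometry}); let $\lambda_\mu$ be the second largest. We define the \emph{balance margin}
\begin{equation}\label{eq:margin}
\eps(\mu)\doteq2-\gamma\bigl(\kappa_\mu^{1/2}+\kappa_\mu^{-1/2}\bigr)-(1-\gamma^2)\lambda_\mu .
\end{equation}
A positive margin gives convergence on an individual context, with no probabilistic argument.

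\begin{theorem}\label{thm:path}
Suppose that $\eps(\hat\mu)\ge\eps_0>0$ and $N(s)\ge4/\eps_0$ for all $s$. Then for all $L\ge0$,
\[
\|\hat J^L\|_\infty\le4He^{5b/2}\sqrt{\frac{|\fS|}{g_{\min}}}\;\hat\rho^{\,L},\qquad
\hat\rho\doteq1-\tfrac14\eps_0e^{-b}g_{\min}\min_s\hat\mu(s).
\]
In particular, the forward pass of $\theta_\beta$ converges to $\hat v$.
\end{theorem}

The margin can be made positive for all tasks and all contexts at once.

\begin{lemma}\label{lem:flat}
If $\beta C_x^2\le\frac12\sqrt{1-\gamma}$, then $\eps(\mu)\ge(1-\gamma)/2$ for every probability vector $\mu$.
\end{lemma}

Appendix~\ref{app:stable} proves both statements. The margin can also be positive at large logit scales. If $z_\mu$ is constant, as for uniform $\mu$ on the vertices of a centered cube, then $\eps(\mu)\ge(1-\gamma)^2$ for every $\beta$.

\section{Inference-Time Convergence}\label{sec:conv}

Our main theorem answers (Q1). Its first case restricts only the weights, and so applies to every task.

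\begin{theorem}\label{thm:main}
Run $\theta_\beta$ on a task, and suppose that at least one of the following holds:
\begin{enumerate}[label=(\alph*),nosep]
\item $\beta C_x^2\le\frac12\sqrt{1-\gamma}$;
\item $\eps(\mu_\pi)>0$;
\item the diagonal condition \eqref{eq:diag}.
\end{enumerate}
Then there are constants $C_1,C_2>0$ and $\rho\in(0,1)$ with the following property. For every $\delta\in(0,1)$ and $n\ge C_1\log(2/\delta)$, with probability at least $1-\delta$, simultaneously for all $L\ge0$,
\begin{equation}\label{eq:main}
\|v_L-v_\pi\|_\infty\le C_2C_R\,\rho^L+8C_R\sqrt{\frac{\log(4|\fS|/\delta)}{(1-\gamma)^3\,\mu_{\min}\,n}} .
\end{equation}
In case (a), one can take $\rho=1-(1-\gamma)g_{\min}\mu_{\min}/27$ and $C_2=14H^2\sqrt{|\fS|/g_{\min}}$. In case (c), one can take $\rho=1-C_{\rm diag}$ and $C_2=H$.
\end{theorem}

Appendix~\ref{app:main} contains the proof. Case (c) is the setting of \citet{xie}. There we keep their rate in $L$ and improve the worst-case statistical term. Apart from the logarithm, their proof multiplies $n^{-1/2}$ by at least $2\sqrt2\gamma\|v_\pi\|_\infty|\fS|e^{2C_x^2}/C_{\rm diag}$, and their assumption forces $e^{2C_x^2}\ge1/(2\mu_{\min})$. For the worst reward, their coefficient is thus at least $2\sqrt2\gamma C_RH^2|\fS|/\mu_{\min}$. Ours is $8C_RH^{3/2}/\sqrt{\mu_{\min}}$. Up to the logarithm, this is the minimax order for a tabular learner given $\mu_{\min}n$ independent transitions from each state \citep{azar,pananjady}. The mixing speed enters only through $C_1$.

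The price of case (a) is depth. When many states share a few feature dimensions, $g_{\min}$ is very small and $\rho$ is close to $1$. Moreover, \eqref{eq:main} needs a context long enough to visit every state. Both costs disappear if the value function is smooth in the features and the error is averaged over $\mu_\pi$. Write $\|h\|_{G^{-1}}^2\doteq h^\top G^{-1}h$, and measure smoothness by
\[
W\doteq\max_{s\in\fS}\bigl\|v_\pi\,G(\cdot,s)\bigr\|_{G^{-1}}.
\]

\begin{theorem}\label{thm:nocover}
Let $\beta C_x^2\le\frac12\sqrt{1-\gamma}$. For every task, every $n\ge1$ and every $1\le L\le\sqrt n$, the forward pass of $\theta_\beta$ satisfies
\[
\E\|v_L-v_\pi\|_{\mu_\pi}\le C_\gamma W\Bigl[L^{-1/2}+(t_{\rm mix}/n)^{1/4}\Bigr],
\]
where $C_\gamma$ depends only on $\gamma$ and is at most polynomial in $H$. If $v_\pi(s)=\langle w,x(s)\rangle$ for all $s$, then $W\le2\|w\|_2/\sqrt\beta$.
\end{theorem}

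Appendix~\ref{app:nocover} contains the proof. For linear value functions, which are the ones used in the experiments of \citet{xie}, this bound involves none of $|\fS|$, $d$, $\mu_{\min}$ and $g_{\min}$.

\section{Unbalanced Normalizers Can Make the Forward Pass Diverge}\label{sec:diverge}

Turning to (Q2), we show that some restriction on $\beta$ is necessary and that a small step size is no substitute for it. Call a task \emph{divergent at scale $\beta$} if, almost surely, for all large $n$ and every step size $\alpha>0$, the parameter $(\alpha(1,1,-1),\beta I_d)$ gives $\|v_L\|_\infty\to\infty$ as $L\to\infty$.

\begin{theorem}\label{thm:diverge}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item For all $\gamma\in(0,1)$, $\beta>0$ and $\zeta>0$, some task with four states, $d=2$ and $\eps(\mu_\pi)>-\zeta$ is divergent at scale $\beta$.
\item There is $\gamma_0<1$ such that, whenever $\gamma\ge\gamma_0$ and $\beta C_x^2>9\sqrt{1-\gamma}$, some task with $d=3$ and feature norms at most $C_x$ is divergent at scale $\beta$.
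\end{enumerate}
\end{theorem}

The examples are built in Appendix~\ref{app:diverge}. By part (i), the threshold $0$ in Theorem~\ref{thm:main}(b) cannot be lowered for any $\gamma$. Taking $\beta=1$ shows that Theorem~2 of \citet{xie} becomes false if its assumption is simply deleted. By part (ii), for $\gamma\ge\gamma_0$, the supremum of the logit scales that work for all tasks with feature bound $C_x$ lies between $\frac12\sqrt{1-\gamma}/C_x^2$ and $9\sqrt{1-\gamma}/C_x^2$.

\section{Emergence under Reinforcement Pretraining}\label{sec:emerge}

For (Q3), we use the same loss as \citet{xie}, the norm of the expected update (NEU). Draw a task from a distribution $\Delta$, and then a trajectory of $n+1$ transitions. Compute $v_L$ from its first $n$ transitions and $v_L'$ from its last $n$ transitions. The loss is
\[
\mathrm{NEU}_{L,n}(\theta)\doteq\Bigl\|\E\bigl[\bigl(R_{n+1}+\gamma v_L'(S_{n+1})-v_L(S_n)\bigr)\nabla_\theta v_L(S_n)\bigr]\Bigr\|_1 .
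\]

\begin{theorem}\label{thm:emerge}
Let $\beta C_x^2\le\frac12\sqrt{1-\gamma}$, and let $\Delta$ be supported on a compact set of tasks $(P_\pi,r,x)$ with a common state space. There are $C,c,n_0>0$ and $\rho\in(0,1)$ such that, for all $L\ge1$ and $n\ge n_0$,
\[
\mathrm{NEU}_{L,n}(\theta_\beta)\le C\bigl(\rho^L+n^{-1/2}+L\,9^Le^{-cn}\bigr).
\]
Consequently, $\mathrm{NEU}_{L,n}(\theta_\beta)\to0$ whenever $L\to\infty$ and $L/n\to0$.
\end{theorem}

Appendix~\ref{app:emerge} contains the proof. The loss is nonnegative, so $\theta_\beta$ attains its global minimum in this limit. Theorem~3 of \citet{xie} assumes \eqref{eq:diag} and has the remainder $L(2+\gamma)^{2L}/n$, which is small only for $L=O(\log n)$. Like theirs, our result concerns the value of the loss. It does not show that training finds this particular minimizer.

\section{Related Works}

The closest work is \citet{xie}. The architecture, the recursion \eqref{eq:forward}, the contraction argument under \eqref{eq:diag} and the outline of the emergence proof are theirs. Convergence and emergence under linear attention are studied by \citet{wanga,wangb} and \citet{xiecot}. Other recent work treats policy improvement \citep{liang}, policy mirror descent \citep{sui}, Q-learning \citep{mo} and context compression \citep{zhao}. To our knowledge, no earlier work proves convergence of softmax ICTD without \eqref{eq:diag} or shows that it can diverge.

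For supervised kernel regression, \citet{yan} and \citet{kang} interpret attention normalization as row-sum preconditioning of a Richardson iteration. We share this view. Their linear systems are symmetric positive definite, so a positive diagonal preconditioner preserves stability at small step sizes. Theorem~\ref{thm:diverge} shows that this fails for the Bellman system.

Several of our tools come from the classical theory of TD. That $P_\pi$ is nonexpansive in the stationary norm is the basis of \citet{tvr}, and energy estimates built on it appear in \citet{bhandari}. The effect of off-policy weighting is studied by \citet{baird} and \citet{kolter}. The certainty-equivalence limit of tabular batch TD goes back to \citet{sutton}. \citet{berthier} and \citet{duan} give rates for kernel TD methods with a fixed, unnormalized kernel. The $H^{3/2}$ rate of the plug-in estimate and the variance argument behind it are known \citep{azar,pananjady}; we include a short proof for a single trajectory. The expression $\kappa^{1/2}+\kappa^{-1/2}$ is the one in the Kantorovich inequality, and Lemma~\ref{lem:smooth} uses a square-function argument from the theory of Ritt operators \citep{lemerdy}. What is new here is the stability criterion for normalized attention, its sharpness, and its consequences for the Transformer.

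\section{Conclusion}

Softmax ICTD does not need diagonal attention. It converges whenever the softmax normalizers are balanced, and a logit scale of order $\sqrt{1-\gamma}/C_x^2$ guarantees this on every task. No larger order does. Open problems include the exact constant in this threshold, the optimal rate in Theorem~\ref{thm:nocover}, and which stable regime pretraining selects.

{\small
\begin{thebibliography}{99}
\bibitem[Azar et~al.(2013)]{azar} M.~G. Azar, R.~Munos, and H.~J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem[Baird(1995)]{baird} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem[Berthier et~al.(2022)]{berthier} E.~Berthier, Z.~Kobeissi, and F.~Bach. A non-asymptotic analysis of non-parametric temporal-difference learning. \emph{NeurIPS}, 2022.
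\bibitem[Bhandari et~al.(2018)]{bhandari} J.~Bhandari, D.~Russo, and R.~Singal. A finite time analysis of temporal difference learning with linear function approximation. \emph{COLT}, 2018.
\bibitem[Duan and Wainwright(2022)]{duan} Y.~Duan and M.~J. Wainwright. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899, 2022.
\bibitem[Fan et~al.(2021)]{fan} J.~Fan, B.~Jiang, and Q.~Sun. Hoeffding's inequality for general Markov chains and its applications to statistical learning. \emph{JMLR}, 22, 2021.
\bibitem[Kang et~al.(2026)]{kang} G.~Kang, C.~J. Lee, and X.~Cheng. Transformers can learn posterior predictive distributions in-context. arXiv:2605.26713, 2026.
\bibitem[Kolter(2011)]{kolter} J.~Z. Kolter. The fixed points of off-policy TD. \emph{NeurIPS}, 2011.
\bibitem[Le~Merdy(2014)]{lemerdy} C.~Le~Merdy. $H^\infty$ functional calculus and square function estimates for Ritt operators. \emph{Rev. Mat. Iberoam.}, 30, 2014.
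\bibitem[Liang and Lai(2026)]{liang} H.~Liang and L.~Lai. Transformers provably implement in-context reinforcement learning with policy improvement. arXiv:2605.05755, 2026.
\bibitem[Mo et~al.(2026)]{mo} Y.~Mo, Y.~Zhao, and F.~Kong. From policy evaluation to off-policy control: Provable emergence of in-context Q-learning. arXiv:2610.18057, 2026.
\bibitem[Pananjady and Wainwright(2021)]{pananjady} A.~Pananjady and M.~J. Wainwright. Instance-dependent $\ell_\infty$-bounds for policy evaluation in tabular reinforcement learning. \emph{IEEE Trans. Inf. Theory}, 67, 2021.
\bibitem[Sui et~al.(2026)]{sui} Y.~Sui, Y.~Tang, and S.~Chen. PolicyAttention: Softmax attention implements policy mirror descent for closed-loop control. arXiv:2609.30500, 2026.
\bibitem[Sutton(1988)]{sutton} R.~S. Sutton. Learning to predict by the methods of temporal differences. \emph{Machine Learning}, 3, 1988.
\bibitem[Tsitsiklis and Van~Roy(1997)]{tvr} J.~N. Tsitsiklis and B.~Van~Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Autom. Control}, 42, 1997.
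\bibitem[Wang et~al.(2025a)]{wanga} J.~Wang, E.~Blaser, H.~Daneshmand, and S.~Zhang. Transformers can learn temporal difference methods for in-context reinforcement learning. \emph{ICLR}, 2025.
\bibitem[Wang et~al.(2025b)]{wangb} J.~Wang, R.~Chandra, and S.~Zhang. Towards provable emergence of in-context reinforcement learning. \emph{NeurIPS}, 2025.
\bibitem[Wendland(2005)]{wendland} H.~Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.
\bibitem[Xie et~al.(2026a)]{xie} Z.~Xie, X.~Liu, C.~Chen, S.~D. Liu, R.~Chandra, and S.~Zhang. Beyond linear attention: Softmax Transformers implement in-context reinforcement learning. arXiv:2605.07333, 2026.
\bibitem[Xie et~al.(2026b)]{xiecot} Z.~Xie, X.~Liu, R.~Chandra, and S.~Zhang. Convergence and emergence of in-context reinforcement learning with chain of thought. arXiv:2605.07123, 2026.
\bibitem[Yan et~al.(2026)]{yan} M.~Yan, D.~Li, C.~Kulick, and S.~Tang. Transformers can implement preconditioned Richardson iteration for in-context Gaussian kernel regression. arXiv:2605.08475, 2026.
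\bibitem[Zhao et~al.(2026)]{zhao} Y.~Zhao, Y.~Mo, Z.~Wang, B.~Tang, C.~Xu, and F.~Kong. Provable Transformer context compression for in-context reinforcement learning. arXiv:2610.20004, 2026.
\end{thebibliography}}

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[Theorem~12 of \citealp{fan}, with a union bound over states]\label{lem:hoeffding}
Let $P_\pi^*$ be the time reversal of $P_\pi$, and let $\lambda_+<1$ be the positive part of the second largest eigenvalue of $(P_\pi+P_\pi^*)/2$. For every initial distribution and every $\zeta>0$,
\[
\Pr\bigl(\|\hat\mu-\mu_\pi\|_\infty>\zeta\bigr)\le\frac{2|\fS|}{\mu_{\min}}\exp\Bigl(-2\,\frac{1-\lambda_+}{1+\lambda_+}\,n\zeta^2\Bigr).
\]
\end{lemma}

The following notation is used throughout the appendix. Fix a probability vector $\mu$, possibly with zero entries. Write $z=z_\mu$, $M=M_\mu$, $\lambda=\lambda_\mu$, $\kappa=\kappa_\mu$, and define
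\[
\nu\doteq z\mu,\qquad
\langle f,g\rangle_*\doteq(zf)^\top G^{-1}(zg),\qquad
m(f)\doteq\frac{\langle f,\one\rangle_\nu}{\langle\one,\one\rangle_\nu},\qquad
Qf\doteq f-m(f)\one .
\]
Since $z>0$ and $G$ is positive definite, $\langle\cdot,\cdot\rangle_*$ is an inner product. Call $f$ \emph{centered} if $m(f)=0$.

\begin{lemma}\label{lem:geometry}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item $\langle f,Mg\rangle_*=\langle f,g\rangle_\nu$. The matrix $M$ is $*$-self-adjoint with eigenvalues in $[0,1]$, and $\|f\|_\nu\le\|f\|_*$.
\item $Q$ is the $*$-orthogonal projection onto the complement of $\one$. It commutes with $M$. Moreover, $m(Mg)=m(g)$ and $\|MQg\|_*^2\le\lambda\|g\|_\nu^2$.
\item $|h(s)|\le\sqrt{G(s,s)}\,\|h\|_{G^{-1}}$ for all $h$ and $s$. Moreover,
\[
e^{-3b/2}\|f\|_\infty\le\|f\|_*\le e^b\sqrt{|\fS|/g_{\min}}\,\|f\|_\infty,\qquad
\|f\|_\nu^2\ge e^{-b}g_{\min}\min_s\mu(s)\,\|f\|_*^2 .
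\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $z\,(Mg)=G(\mu g)$, so $\langle f,Mg\rangle_*=(zf)^\top(\mu g)=\langle f,g\rangle_\nu$. Hence $M$ is self-adjoint and positive semidefinite. Its eigenvalues are at most $1$ because it is stochastic. This gives $\|f\|_\nu^2=\langle f,Mf\rangle_*\le\|f\|_*^2$.

(ii) Since $M\one=\one$, part (i) gives $\langle f,\one\rangle_*=\langle f,\one\rangle_\nu$. This identifies $Q$. Self-adjointness then gives $QM=MQ$ and $m(Mg)=m(g)$. The largest eigenvalue of $M$ on centered vectors is $\lambda$, so
\[
\|MQg\|_*^2\le\lambda\langle Qg,MQg\rangle_*=\lambda\|Qg\|_\nu^2\le\lambda\|g\|_\nu^2 .
\]

(iii) Apply Cauchy--Schwarz to $h(s)=G(\cdot,s)^\top G^{-1}h$. Taking $h=zf$ and using $z\ge e^{-b}$ gives the lower bound on $\|f\|_*$. The other two bounds follow from $\|f\|_*^2\le g_{\min}^{-1}\sum_sz(s)^2f(s)^2$ and $z\le e^b$.
\end{proof}

For a stochastic matrix $P$, let $J\doteq I-M(I-\gamma P)$, and let $\bar J$ be the restriction of $QJ$ to centered vectors. We have $J\one=\gamma\one$ and $m(Jh)=\gamma\,m(Ph)$. So for any $h$, the centered part $f_l\doteq QJ^lh$ and the mean $m_l\doteq m(J^lh)$ satisfy
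\begin{equation}\label{eq:split}
J^lh=f_l+m_l\one,\qquad f_{l+1}=\bar Jf_l,\qquad m_{l+1}=\gamma m_l+\gamma\,m(Pf_l).
\end{equation}

Finally, let $\mathcal F_k$ be generated by $S_0,\dots,S_k$. The TD errors of the true value function,
\begin{equation}\label{eq:xi}
\xi_k\doteq R_k+\gamma v_\pi(S_k)-v_\pi(S_{k-1})=\gamma\bigl[v_\pi(S_k)-(P_\pi v_\pi)(S_{k-1})\bigr],
\end{equation}
satisfy $\E[\xi_k\mid\mathcal F_{k-1}]=0$ and $|\xi_k|\le2\|v_\pi\|_\infty$.

\section{Proofs of Section~\ref{sec:stable}}\label{app:stable}

\subsection{The Energy Inequality}

\begin{lemma}\label{lem:energy}
Suppose $\eps\doteq\eps(\mu)>0$. Let $P$ be stochastic with $\mu^\top P\le(1+\eta)\mu^\top$ for some $\eta\ge0$. Then every centered $f$ satisfies
\[
\|\bar Jf\|_*^2\le\|f\|_*^2-(\eps-2\eta)\|f\|_\nu^2 .
\]
\end{lemma}

\begin{proof}
Let $p\doteq\gamma Pf$, so that $\bar Jf=f-MQ(f-p)$. Let $D\doteq\|f\|_*^2-\|\bar Jf\|_*^2$. By Lemma~\ref{lem:geometry}(i) and (ii),
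\begin{equation}\label{eq:drop}
D\ge2\langle f,f-p\rangle_\nu-\lambda\|f-p\|_\nu^2=\sum_s\nu\bigl[(2-\lambda)f^2-2(1-\lambda)fp-\lambda p^2\bigr],
\end{equation}
where the argument $s$ is omitted. Jensen's inequality gives $\|p\|_\mu^2\le\gamma^2(1+\eta)\|f\|_\mu^2$. Set
\[
y(s)\doteq\frac{\sqrt{\max z\cdot\min z}}{z(s)}\in[\kappa^{-1/2},\kappa^{1/2}].
\]
Then $\nu y$ is a positive multiple of $\mu$, so $\sum_s\nu y\,[p^2/\gamma-\gamma(1+\eta)f^2]\le0$. We add this nonpositive quantity to the right side of \eqref{eq:drop}. Since $\eps>0$ implies $\gamma y<2$, we obtain
\begin{equation}\label{eq:drop2}
D\ge\sum_s\nu\bigl[a_1f^2-2(1-\lambda)fp+a_2p^2\bigr]-2\eta\|f\|_\nu^2,\qquad
a_1\doteq2-\lambda-\gamma y,\quad a_2\doteq\frac y\gamma-\lambda .
\end{equation}
Expanding and using $y+1/y\le\kappa^{1/2}+\kappa^{-1/2}$, we find at every state
\[
a_1a_2-(1-\lambda)^2=\frac y\gamma\Bigl[2-(1-\gamma^2)\lambda-\gamma\Bigl(y+\frac1y\Bigr)\Bigr]\ge\frac y\gamma\,\eps>0 .
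\]
In particular $a_1a_2>0$. If $a_2\le0$, then $y\le\gamma\lambda$ and $a_1\ge2-\lambda(1+\gamma^2)>0$, a contradiction. So $0<a_2\le y/\gamma$. Minimizing over $p$ gives
\[
a_1f^2-2(1-\lambda)fp+a_2p^2\ge\frac{a_1a_2-(1-\lambda)^2}{a_2}f^2\ge\eps f^2 .
\]
Inserting this into \eqref{eq:drop2} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}

\begin{proof}
Take $\mu=\hat\mu$ and $P=\hat P$, so that $J=\hat J$. The quantity $n(\hat\mu^\top\hat P)(s)$ counts the visits to $s$ among $S_1,\dots,S_n$, and is therefore at most $N(s)+1$. So Lemma~\ref{lem:energy} applies with $\eta=\eps_0/4$. Together with Lemma~\ref{lem:geometry}(iii), it gives, for centered $f$,
\[
\|\bar Jf\|_*^2\le\bigl(1-2(1-\hat\rho)\bigr)\|f\|_*^2\le\hat\rho^2\|f\|_*^2 .
\]
Since $\eps_0\le2(1-\gamma)$ and $g_{\min}\le e^b$, we have $\hat\rho-\gamma\ge(1-\gamma)/2$ and $\Lambda\doteq e^{5b/2}\sqrt{|\fS|/g_{\min}}\ge1$.

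Let $\|h\|_\infty\le1$ and decompose $J^lh$ as in \eqref{eq:split}. By Lemma~\ref{lem:geometry}(iii), $\|f_l\|_\infty\le e^{3b/2}\hat\rho^{\,l}\|h\|_*\le\Lambda\hat\rho^{\,l}$. Also $|m_0|\le1$ and $|m(Pf_l)|\le\|f_l\|_\infty$. Hence
\[
|m_L|\le\gamma^L+\Lambda\sum_{l<L}\gamma^{L-1-l}\hat\rho^{\,l}\le(1+2H\Lambda)\hat\rho^{\,L}.
\]
It follows that $\|J^Lh\|_\infty\le(\Lambda+1+2H\Lambda)\hat\rho^{\,L}\le4H\Lambda\hat\rho^{\,L}$. Convergence to $\hat v$ follows from \eqref{eq:error}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flat}}

\begin{proof}
Let $t\doteq\sqrt{1-\gamma}$, so that $b\le t/2\le1/2$. Since $\kappa\le e^{2b}$,
\[
\kappa^{1/2}+\kappa^{-1/2}\le2\cosh b\le2+1.1\,b^2\le2+0.3\,t^2 .
\]
Since $M(s,s')\ge e^{-2b}\mu(s')$, the matrix $M$ multiplies $\max f-\min f$ by at most $1-e^{-2b}$. A centered eigenvector is not constant, so $\lambda\le1-e^{-2b}\le t$. Hence $(1-\gamma^2)\lambda\le t^2\cdot t(2-t^2)\le1.1\,t^2$. Altogether, $\eps(\mu)\ge(2-0.3-1.1)t^2\ge t^2/2$.
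\end{proof}

\section{Proofs of Section~\ref{sec:conv}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:stat}
Let $\iota\doteq\log(4|\fS|/\delta)$ and fix a number $N_0\ge8H\iota$. Outside an event of probability at most $\delta/2$, the condition $\min_sN(s)\ge N_0$ implies
\[
\|\hat v-v_\pi\|_\infty\le C_R\sqrt{32H^3\iota/N_0}.
\]
\end{lemma}

\begin{proof}
By scaling, assume $C_R=1$, and write $v=v_\pi$. Let $t\doteq\sqrt{\iota/(2HN_0)}\le1/(4H)$, so that $|t\xi_k|\le1/2$. Put $\xi_{k,s}\doteq\xi_k$ if $S_{k-1}=s$, and $\xi_{k,s}\doteq0$ otherwise. For $|y|\le1/2$ we have $e^{y-y^2}\le1+y$. Successive conditioning therefore gives
\[
\E\exp\Bigl(\pm t\sum_{k\le n}\xi_{k,s}-t^2\sum_{k\le n}\xi_{k,s}^2\Bigr)\le1 .
\]
By Markov's inequality and a union bound, with probability at least $1-\delta/2$ the exponent is at most $\iota$ for both signs and all $s$. Assume that this happens and that $\min_sN(s)\ge N_0$. Define $\bar\xi(s)\doteq\sum_k\xi_{k,s}/N(s)$ and $\Sigma(s)\doteq\sum_k\xi_{k,s}^2/N(s)$. Then
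\begin{equation}\label{eq:selfnorm}
|\bar\xi|\le t\Sigma+\frac{\iota}{tN_0}\one .
\end{equation}
By \eqref{eq:xi}, $\bar\xi=r+\gamma\hat Pv-v$, and so $\hat v-v=(I-\gamma\hat P)^{-1}\bar\xi$. Expanding the squares in $\Sigma$ gives
\[
\Sigma=\gamma^2\hat P(v^2)-(v-r)^2-2(v-r)\bar\xi\le-(I-\gamma\hat P)(v^2)+2H\one+2H|\bar\xi|,
\]
where we used $|vr|\le H\one$ and $|v-r|=\gamma|P_\pi v|\le H\one$. Substitute this into \eqref{eq:selfnorm} and use $2tH\le1/2$ to get
\[
|\bar\xi|\le-2t(I-\gamma\hat P)(v^2)+\Bigl(4tH+\frac{2\iota}{tN_0}\Bigr)\one .
\]
The matrix $(I-\gamma\hat P)^{-1}$ is nonnegative with row sums $H$. Applying it and dropping the term $-2tv^2$ gives
\[
\|\hat v-v\|_\infty\le4tH^2+\frac{2H\iota}{tN_0}=\sqrt{32H^3\iota/N_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\eps_0\doteq(1-\gamma)/2$ in case (a) and $\eps_0\doteq\eps(\mu_\pi)/2$ in case (b). Both $M_\mu$ and $\eps(\mu)$ are continuous in $\mu$. By this and Lemma~\ref{lem:flat}, there is $\zeta\in(0,\mu_{\min}/2]$ such that $\|\hat\mu-\mu_\pi\|_\infty\le\zeta$ implies
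\[
\eps(\hat\mu)\ge\eps_0\quad\text{in cases (a) and (b)},\qquad
\min_sM_{\hat\mu}(s,s)\ge\frac{1+\gamma+C_{\rm diag}}2\quad\text{in case (c)}.
\]
It also implies $\min_sN(s)\ge N_0\doteq n\mu_{\min}/2$. Choose $C_1$ so large that, for $n\ge C_1\log(2/\delta)$, the bound in Lemma~\ref{lem:hoeffding} is at most $\delta/2$ and $N_0\ge8H\iota$. In cases (a) and (b), also require $N_0\ge4/\eps_0$.

With probability at least $1-\delta$, we then have both $\|\hat\mu-\mu_\pi\|_\infty\le\zeta$ and the bound of Lemma~\ref{lem:stat}. The latter is the second term of \eqref{eq:main}. By \eqref{eq:error}, $\|v_L-\hat v\|_\infty\le HC_R\|\hat J^L\|_\infty$. In cases (a) and (b), Theorem~\ref{thm:path} bounds $\|\hat J^L\|_\infty$, with $\hat\rho\le1-\eps_0e^{-b}g_{\min}\mu_{\min}/8$. The constants stated for case (a) follow from $b\le1/2$, $16e^{1/2}<27$ and $4e^{5/4}<14$. In case (c), as in \citet{xie},
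\[
\|\hat J\|_\infty\le\|I-M_{\hat\mu}\|_\infty+\gamma=2\bigl(1-\min_sM_{\hat\mu}(s,s)\bigr)+\gamma\le1-C_{\rm diag}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nocover}}\label{app:nocover}

In this subsection $b\le\frac12\sqrt{1-\gamma}$, so $e^{-1/2}\le z\le e^{1/2}$. We write $C$ for absolute constants and $C_\gamma$ for constants bounded by a polynomial in $H$. Both may change from line to line.

\begin{lemma}\label{lem:smooth}
If $P$ is stochastic and $\mu^\top P=\mu^\top$, then for all $h$ and all $l\ge0$,
\[
\|J^lh\|_*\le C_\gamma\|h\|_*,\qquad\|J^lh\|_\nu\le\frac{C_\gamma}{\sqrt{l+1}}\|h\|_* .
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:flat} and~\ref{lem:energy}, every centered $f$ satisfies
\begin{equation}\label{eq:dissip}
\|f\|_\nu^2\le2H\bigl(\|f\|_*^2-\|\bar Jf\|_*^2\bigr).
\end{equation}
Thus $\bar J$ is $*$-nonexpansive, and $\sum_{j\ge0}\|\bar J^jf\|_\nu^2\le2H\|f\|_*^2$.

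The $*$-adjoint $\bar J^\dagger$ obeys a similar bound. For $g=\bar J^\dagger f$, applying \eqref{eq:dissip} to $g$ gives
\[
2\|g\|_*^2=2\langle f,\bar Jg\rangle_*\le\|f\|_*^2+\|\bar Jg\|_*^2\le\|f\|_*^2+\|g\|_*^2-\frac{\|g\|_\nu^2}{2H}.
\]
So $\|g\|_\nu^2\le2H(\|f\|_*^2-\|g\|_*^2)$. Telescoping and adding the term $j=0$ yields $\sum_{j\ge0}\|(\bar J^\dagger)^jf\|_\nu^2\le3H\|f\|_*^2$.

Let $T\doteq I-\bar J$. Jensen's inequality gives $\|Pf\|_\nu\le\sqrt\kappa\|f\|_\nu\le2\|f\|_\nu$. Hence, for centered $f$ and $f'$,
\[
|\langle f',Tf\rangle_*|=|\langle f',(I-\gamma P)f\rangle_\nu|\le3\|f'\|_\nu\|f\|_\nu .
\]
Since $T$ commutes with $\bar J$, Cauchy--Schwarz and the two summed bounds give
\[
(l+1)\,|\langle f',T\bar J^lf\rangle_*|=\Bigl|\sum_{j=0}^l\bigl\langle(\bar J^\dagger)^jf',T\bar J^{l-j}f\bigr\rangle_*\Bigr|\le9H\|f'\|_*\|f\|_* .
\]
Now decompose $J^lh$ as in \eqref{eq:split}, and take $f=f_0$ and $f'=f_l$. By \eqref{eq:dissip},
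\[
\|f_l\|_\nu^2\le4H\langle f_l,Tf_l\rangle_*\le\frac{36H^2}{l+1}\|h\|_*^2 .
\]
It remains to bound the mean. We have $\|\one\|_*=\|\one\|_\nu\in[1/2,2]$, so $|m_0|\le C\|h\|_*$ and $|m(Pf_j)|\le C\|f_j\|_\nu$. For $i+j=l-1$ we have $l+1\le(i+2)(j+1)$. Unrolling \eqref{eq:split} therefore gives
\[
|m_l|\le C\|h\|_*\Bigl(\gamma^l+\frac H{\sqrt{l+1}}\sum_{i\ge0}\gamma^i\sqrt{i+2}\Bigr)\le\frac{C_\gamma\|h\|_*}{\sqrt{l+1}} .
\]
Both claims follow from $J^lh=f_l+m_l\one$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nocover}]
\textbf{Closing the trajectory.} Take $\mu=\hat\mu$, and let $P$ be the empirical transition matrix of the closed path $S_0,\dots,S_{n-1},S_0$. Then $\hat\mu^\top P=\hat\mu^\top$, so Lemma~\ref{lem:smooth} applies on every context. Let $\varphi_s\doteq G(\cdot,s)/z$, and note that $\langle\varphi_s,\varphi_{s'}\rangle_*=G(s,s')$. By \eqref{eq:forward} and \eqref{eq:xi}, the error $e_l\doteq v_l-v_\pi$ satisfies
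\begin{equation}\label{eq:forced}
e_{l+1}=Je_l+h_l,\qquad
h_l\doteq\Xi+\frac\gamma n\bigl(e_l(S_n)-e_l(S_0)\bigr)\varphi_{S_{n-1}},\qquad
\Xi\doteq\frac1n\sum_{k=1}^n\xi_k\varphi_{S_{k-1}} .
\end{equation}

\textbf{Initial error and noise.} Since $z=\sum_s\hat\mu(s)G(\cdot,s)$, we have $\|e_0\|_*=\|zv_\pi\|_{G^{-1}}\le W$. Applying Lemma~\ref{lem:geometry}(iii) to $h=v_\pi G(\cdot,s)$ and using $G(s,s)\ge1$ gives $\|v_\pi\|_\infty\le W$. In the expansion
\[
\|\Xi\|_*^2=n^{-2}\sum_{j,k}\xi_j\xi_kG(S_{j-1},S_{k-1}),
\]
the random normalizer has cancelled. The terms with $j\ne k$ therefore have mean zero, and $\E\|\Xi\|_*^2\le CW^2/n$. As $L\le\sqrt n$, the variable $Y\doteq W+L\|\Xi\|_*$ satisfies $\E Y^2\le CW^2$.

\textbf{Error on the context.} The difference $e_l(S_n)-e_l(S_0)$ depends only on $Qe_l$. By Lemma~\ref{lem:geometry}(iii), $\|h_l\|_*\le\|\Xi\|_*+6\|Qe_l\|_*/n$. Since $\bar J$ is nonexpansive,
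\[
\|Qe_{l+1}\|_*\le(1+6/n)\|Qe_l\|_*+\|\Xi\|_* .
\]
For $l\le L\le n$ this gives $\|Qe_l\|_*\le CY$, and hence $\|h_l\|_*\le CY/L$. By \eqref{eq:forced}, $e_L=J^Le_0+\sum_{l<L}J^{L-1-l}h_l$. Lemma~\ref{lem:smooth} now yields
\begin{equation}\label{eq:insample}
\|e_L\|_*\le C_\gamma Y,\qquad\|e_L\|_\nu\le C_\gamma Y/\sqrt L .
\end{equation}

\textbf{Passing to $\mu_\pi$.} Let $D\doteq\hat\mu-\mu_\pi$ and $a\doteq G^{-1/2}(ze_L)$, so that $\|a\|_2=\|e_L\|_*$. Let $\Gamma$ be the Frobenius norm of $G^{1/2}\diag(D)G^{1/2}$. Then
\[
\Bigl|\sum_sD(s)z(s)^2e_L(s)^2\Bigr|=\bigl|a^\top G^{1/2}\diag(D)G^{1/2}a\bigr|\le\Gamma\|e_L\|_*^2 ,
\]
and therefore
\begin{equation}\label{eq:transfer}
\|e_L\|_{\mu_\pi}\le C\bigl(\|e_L\|_\nu+\Gamma^{1/2}\|e_L\|_*\bigr).
\end{equation}
We have $\Gamma^2=D^\top G^{\circ2}D$, where the entrywise square $G^{\circ2}$ has entries at most $3$. Write $D=\frac1n\sum_{k<n}D_k$, where $D_k$ is the point mass at $S_k$ minus $\mu_\pi$. For $j\le k$, we have $\|D_j\|_1\le2$ and $\|\E[D_k\mid\mathcal F_j]\|_1\le2\cdot2^{-\lfloor(k-j)/t_{\rm mix}\rfloor}$. Summing over pairs gives $\E\Gamma^2\le Ct_{\rm mix}/n$. Thus
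\[
\E[\Gamma^{1/2}Y]\le(\E\Gamma^2)^{1/4}(\E Y^2)^{1/2}\le CW(t_{\rm mix}/n)^{1/4}.
\]
Together with \eqref{eq:insample} and \eqref{eq:transfer}, this proves the error bound.

\textbf{Linear value functions.} The map $\psi(y)\doteq(\sqrt{\beta^k/k!}\;y^{\otimes k})_{k\ge0}$ takes values in a Hilbert space, and $\langle\psi(y),\psi(y')\rangle=e^{\beta\langle y,y'\rangle}$. If $h(s')=\langle a,\psi(x(s'))\rangle$ for all $s'$, then $\|h\|_{G^{-1}}$ is the norm of the projection of $a$ onto the span of the vectors $\psi(x(s'))$. It is therefore at most $\|a\|$. The choice $a=\beta^{-1}\frac{d}{dt}\psi(x(s)+tw)\big|_{t=0}$ gives $h=v_\pi G(\cdot,s)$ and
\[
\|a\|^2=\bigl(\|w\|_2^2/\beta+\langle w,x(s)\rangle^2\bigr)G(s,s)\le(1+b)e^b\|w\|_2^2/\beta\le4\|w\|_2^2/\beta.\qedhere
\]
\end{proof}

\section{Proofs of Section~\ref{sec:diverge}}\label{app:diverge}

\begin{lemma}\label{lem:unstable}
Let $x$ be injective, $\mu$ uniform and $P$ doubly stochastic. Suppose $M_\mu(I-\gamma P)$ has an eigenvalue with negative real part. Then some task with features $x$ and $\mu_\pi=\mu$ is divergent at scale $\beta$.
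\end{lemma}

\begin{proof}
Let $P_\pi\doteq(1-\eta)P+\eta\one\mu^\top$ with $\eta>0$. This chain is ergodic with stationary distribution $\mu$. For small $\eta$, the matrix $F\doteq M_\mu(I-\gamma P_\pi)$ still has an eigenvalue with negative real part. Take a closed disc centered at this eigenvalue that lies in the open left half-plane and contains no other eigenvalue. Let $\mathcal R\ne0$ be the corresponding spectral projection. Choose a real vector $v_\pi$ with $\mathcal Rv_\pi\ne0$, and set $r\doteq(I-\gamma P_\pi)v_\pi$.

By the ergodic theorem, $\hat F\doteq M_{\hat\mu}(I-\gamma\hat P)\to F$ and $\hat v\to v_\pi$ almost surely. The spectral projection $\hat{\mathcal R}$ of $\hat F$ for the same disc then converges to $\mathcal R$, so $\hat{\mathcal R}\hat v\ne0$ for all large $n$. With step size $\alpha$, we have
\[
\hat{\mathcal R}(v_L-\hat v)=-(I-\alpha\hat F)^L\hat{\mathcal R}\hat v .
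\]
On the range of $\hat{\mathcal R}$, every eigenvalue of $I-\alpha\hat F$ has real part greater than $1$. Hence the right side tends to infinity in norm.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diverge}]
By rescaling the features, we may assume $\beta=1$.

\textbf{Reduction to a $2\times2$ matrix.} Let $q\ge2$, $\omega\doteq e^{2\pi\ii/q}$ and $\fS\doteq\{1,2\}\times\mathbb Z_q$, with $\mu$ uniform. For real numbers $a_1\ne a_2$ and positive numbers $c_1,c_2,\sigma$, define
\[
x(i,j)\doteq\bigl(a_i,\sqrt\sigma\,c_i\omega^j\bigr)\in\R\times\mathbb C\cong\R^3 .
\]
This map is injective, and it takes values in $\R^2$ when $q=2$. For $k_1,k_2\in\mathbb Z_q$, let $P$ be the permutation that moves $(i,j)$ to $(3-i,j+k_i)$. Put $\chi_i\doteq\omega^{k_i}$.

Both $P$ and $M_\mu$ commute with shifts of $j$. They therefore preserve the two-dimensional space of functions $f(i,j)=f_i\omega^j$. As $y\to0$,
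\[
\frac1q\sum_ke^{y\cos(2\pi k/q)}=1+O(y),\qquad
\frac1q\sum_ke^{y\cos(2\pi k/q)}\omega^k=\tau_qy+O(y^2),
\]
where $\tau_2=1$ and $\tau_q=1/2$ for $q\ge3$. So on this space $P$ acts as $U$, and $M_\mu$ acts as $\tau_q\sigma(E+O(\sigma))$, where
\[
U\doteq\begin{bmatrix}0&\chi_1\\\chi_2&0\end{bmatrix},\qquad
E_{ii'}\doteq\frac{c_ic_{i'}e^{a_ia_{i'}}}{e^{a_ia_1}+e^{a_ia_2}} .
\]
If $F_0\doteq E(I-\gamma U)$ has an eigenvalue with negative real part, then Lemma~\ref{lem:unstable} applies for all small $\sigma$.

\textbf{Part (i).} Choose $K>1$ with $2<\gamma(K^{1/2}+K^{-1/2})<2+\zeta$. Take $q=2$, $\chi_1=\chi_2=1$, $(c_1,c_2)=(1,\sqrt K)$ and $(a_1,a_2)=(t+(\log K)/t,\;t)$. As $t\to\infty$, we have $e^{a_ia_1}/e^{a_ia_2}\to K$ for $i=1,2$. Hence
\[
E\to\frac1{1+K}\begin{bmatrix}K&K^{1/2}\\K^{3/2}&K\end{bmatrix},\qquad
\tr F_0\to\frac K{1+K}\Bigl[2-\gamma\bigl(K^{1/2}+K^{-1/2}\bigr)\Bigr]<0 .
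\]
So $F_0$ has an eigenvalue with negative real part for all large $t$. Now let $\sigma\to0$ and then $t\to\infty$. All rows of $M_\mu$ tend to the same vector, so $\lambda_\mu\to0$. Also $\kappa_\mu\to K$. Thus $\eps(\mu)>-\zeta$ when $t$ is large and $\sigma$ is small enough.

\textbf{Part (ii).} Let $b'\doteq9\sqrt{1-\gamma}<C_x^2$. Take $c_1=c_2=1$ and $(a_1,a_2)=(\sqrt{b'},0)$. The feature norms are at most $C_x$ for small $\sigma$. With $h\doteq\tanh(b'/2)$,
\[
E=\frac12\begin{bmatrix}1+h&1-h\\1&1\end{bmatrix}.
\]
Allow arbitrary unit complex numbers for the moment, and take $\chi_1=\ii e^{\ii\phi}$ and $\chi_2=-\ii e^{\ii\phi}$. With $y\doteq h/(2+h)$,
\[
\tr F_0=\frac{2+h}2\bigl(1-\ii\gamma ye^{\ii\phi}\bigr),\qquad
\det F_0=\frac h2\bigl(1-\gamma^2e^{2\ii\phi}\bigr)\ne0 .
\]
The reciprocals of the two eigenvalues sum to $\tr F_0/\det F_0$. The real part of this sum has the same sign as
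\[
\operatorname{Re}\bigl[(1-\ii\gamma ye^{\ii\phi})(1-\gamma^2e^{-2\ii\phi})\bigr]=1-\gamma^2+2\gamma^2\sin^2\phi+\gamma y(1+\gamma^2)\sin\phi .
\]
As $\gamma\to1$, we have $y\sim\frac94\sqrt{1-\gamma}$. So for $\gamma$ near $1$ we can choose $\phi$ with $\gamma\sin\phi=-y(1+\gamma^2)/4$. The last display then equals
\[
1-\gamma^2-\frac{y^2(1+\gamma^2)^2}8=\Bigl(2-\frac{81}{32}+o(1)\Bigr)(1-\gamma).
\]
This is negative for all $\gamma\ge\gamma_0$, for some absolute constant $\gamma_0<1$. Hence $F_0$ has an eigenvalue with negative real part. For large $q$, the same holds after replacing $\chi_1$ and $\chi_2$ by the nearest $q$-th roots of unity. Fix such a $q$, and then take $\sigma$ small.
\end{proof}

\section{Proofs of Section~\ref{sec:emerge}}\label{app:emerge}

\begin{proof}[Proof of Theorem~\ref{thm:emerge}]
The quantities $\mu_{\min}$, $g_{\min}$ and $1-\lambda_+$ are positive continuous functions of the task. They are therefore bounded away from zero on the support of $\Delta$, where $\|r\|_\infty$ is also bounded. All constants below are thus uniform over tasks, and we may condition on the task.

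By \eqref{eq:xi}, the TD error in the loss equals $\xi_{n+1}+X$, where
\[
X\doteq\gamma(v_L'-v_\pi)(S_{n+1})-(v_L-v_\pi)(S_n).
\]
The gradient $\nabla_\theta v_L(S_n)$ is $\mathcal F_n$-measurable, so its product with $\xi_{n+1}$ has mean zero. It remains to bound $\E\bigl[|X|\,\|\nabla_\theta v_L(S_n)\|_1\bigr]$.

\textbf{The gradient recursion.} Let $\partial$ be the derivative at $\theta_\beta$ in one of the $d^2+3$ coordinates. The attention weights in \eqref{eq:forward} sum to one. Their derivative in an entry of $B$ has $\ell_1$-norm at most $2C_x^2$, because each logit has derivative at most $C_x^2$ in absolute value. Differentiating \eqref{eq:forward} thus gives
\begin{equation}\label{eq:grad}
\partial v_{l+1}=\hat J\,\partial v_l+d_l,\qquad\partial v_0=0,\qquad\|d_l\|_\infty\le C(1+\|v_l\|_\infty).
\end{equation}

\textbf{Well-covered contexts.} Let $\mathcal E$ be the event that $N(s)\ge n\mu_{\min}/2+1$ for all $s$. Take $n_0\ge16H/\mu_{\min}$. For $n\ge n_0$, Lemma~\ref{lem:hoeffding} with $\zeta=\mu_{\min}/4$ gives $\Pr(\mathcal E^c)\le Ce^{-cn}$. On $\mathcal E$, both the original and the shifted context visit every state at least $n\mu_{\min}/2\ge8H$ times. Lemma~\ref{lem:flat} and Theorem~\ref{thm:path} then apply to both contexts. They give $\|\hat J^l\|_\infty\le C\rho^l$ with a uniform $\rho<1$.

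Hence, on $\mathcal E$, we have $\|v_l\|_\infty\le C$ by \eqref{eq:error}, and $\|\nabla_\theta v_L(S_n)\|_1\le C$ by \eqref{eq:grad}. In the notation of the proof of Lemma~\ref{lem:stat}, we also have on $\mathcal E$
\[
\|v_L-v_\pi\|_\infty\le C\rho^L+H\|\bar\xi\|_\infty\le C\rho^L+\frac{2H}{n\mu_{\min}}\sum_s\Bigl|\sum_{k=1}^n\xi_{k,s}\Bigr| .
\]
Each inner sum is a martingale with bounded increments, so its mean absolute value is at most $C\sqrt n$. The same estimate holds for $v_L'$, with $k$ running from $2$ to $n+1$. The event $\mathcal E$ therefore contributes at most $C(\rho^L+n^{-1/2})$.

\textbf{The remaining contexts.} On every context, $\|\hat J\|_\infty\le3$. Thus $\|v_l\|_\infty$ and $\|v_l'\|_\infty$ are at most $C3^l$, and \eqref{eq:grad} gives $\|\nabla_\theta v_L(S_n)\|_1\le CL3^L$. The event $\mathcal E^c$ therefore contributes at most $CL\,9^Le^{-cn}$. Adding the two contributions and averaging over $\Delta$ proves the theorem.
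\end{proof}

\end{document}
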